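\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\eps{\varepsilon}
\def\Prto{\xrightarrow[n\to\infty]{\Pr}}
\def\bA{\bm A}\def\bC{\bm C}\def\bD{\bm D}\def\bF{\bm F}\def\bG{\bm G}
\def\bI{\bm I}\def\bK{\bm K}\def\bL{\bm L}\def\bM{\bm M}\def\bP{\bm P}
\def\bQ{\bm Q}\def\bT{\bm T}\def\bU{\bm U}\def\bV{\bm V}\def\bW{\bm W}
\def\bY{\bm Y}\def\bPhi{\bm\Phi}\def\bPi{\bm\Pi}\def\bS{\bm\Sigma}
\def\bb{\bm b}\def\be{\bm e}\def\bg{\bm g}\def\bu{\bm u}\def\bw{\bm w}
\def\bx{\bm x}\def\by{\bm y}\def\bxi{\bm\xi}\def\bn{\bm\eta}
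\def\cD{\mathcal D}\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cK{\mathcal K}
\def\cQ{\mathcal Q}\def\hpi{\widehat\pi}

\title{When SGD Leaves the Volterra Curve:\\
Large Deviations, Arbitrary Orders, and the Convergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paquette, Lee, Pedregosa and Paquette proved that the loss of multi-pass stochastic gradient descent (SGD) on a large, orthogonally invariant least squares problem converges in probability to the solution of a Volterra equation. We determine how unlikely this prediction is to fail when the label noise is Gaussian or absent. Below the convergence threshold, a small fixed deviation $\eps$ has probability $e^{-n(\cJ(\eps)+o(1))}$. We give a variational formula for $\cJ$, which is the same for every batch size $o(n)$, and we obtain the lower tail at every level. With batch size one, the exponent drops to order $n^{1/3}(\log n)^{4/3}$ at the threshold, and to an explicit multiple of $\log n\log\log n$ above it. The main tool is a limit theorem for all orders of the samples at once, including orders chosen after seeing the Gram matrix of the data.
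\end{abstract}

\section{Introduction}

Average-case analysis replaces a worst-case guarantee for SGD by an exact description of a typical run. Paquette, Lee, Pedregosa and Paquette \cite{PLPP} gave such a description for least squares with $n$ samples and $d\approx rn$ features. Their Theorem~1.1 says that the loss after $t$ passes over the data converges in probability, uniformly on bounded intervals, to the solution of
\begin{equation}\label{eq:volterra}
\begin{gathered}
\psi_0(t)=z(t)+\gamma^2r\int_0^t h_2(t-s)\psi_0(s)\,ds,\\
z(t)=\tfrac R2h_1(t)+\tfrac{\widetilde R}2\big(rh_0(t)+1-r\big),\qquad h_k(t)=\int x^ke^{-2\gamma tx}\,d\mu(x).
\end{gathered}
\end{equation}
In this equation $\gamma$ is the stepsize, $\mu$ is the limiting spectrum of the Hessian, and $R,\widetilde R$ are the strengths of signal and noise. The theorem assumes that $\gamma$ lies below the convergence threshold $\gamma_0$ and that the batch size is at most $n^{1/5-\delta}$.

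To use a typical trajectory in place of a guarantee, one needs to know how often it is wrong. The theorem of \cite{PLPP} bounds this probability by $o(1)$. The best later bound that we know is $O(n^{-D})$ for every $D$, and it holds on both sides of $\gamma_0$ \cite{PPAP}. Equation \eqref{eq:volterra} does not single out $\gamma_0$ on a bounded time interval either, since its solution is smooth in $\gamma$.

We prove matching upper and lower bounds on the failure probability. They show that the threshold is already visible in the first pass over the data. The exact rate below $\gamma_0$ comes from placing $\psi_0$ in a family of deterministic curves, indexed by the statistics of the times at which a sample is visited.

\paragraph{Notation.}
Vectors and matrices are bold, and $\be_i$ is a coordinate vector. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator (or Euclidean), Frobenius and nuclear norms. For $S\subset[n]$, $\bP_S$ is the coordinate projection and $\bK_{SS}$ is a principal submatrix. Relative entropy is $\KL$, and $0^0=1$.

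\subsection{Problem setting}

Let $f(\bx)=\frac1{2n}\|\bA\bx-\bb\|^2$, where $\bA\in\mathbb R^{n\times d}$ and $\bb=\bA\widetilde\bx+\sqrt n\,\bn$. Fix a horizon $T>0$. A \emph{schedule} is a sequence of batches $B_k\subset[n]$ of size $\beta$, for $1\le k\le nT/\beta$. It defines the iterates
\[
\bx_k=\bx_{k-1}-\frac\gamma n\bA^T\bP_k(\bA\bx_{k-1}-\bb),\qquad \bP_k=\bP_{B_k}.
\]
Unless stated otherwise, the batches are uniform, independent, and independent of the data.

\begin{assumption}[Signal and noise]\label{as:1}
The vector $\bx_0-\widetilde\bx$ is deterministic with squared norm $R$. The noise $\bn\sim N(0,\widetilde R\bI/n)$ is independent of $\bA$. Either $R$ or $\widetilde R$ may vanish, but not both.
\end{assumption}

\begin{assumption}[Data]\label{as:2}
We have $d/n\to r\in(0,\infty)$. The law of $\bA$ is invariant under left and right multiplication by orthogonal matrices. In probability, the spectral distribution of $\bA^T\bA/n$ tends to a compactly supported $\mu\ne\delta_0$, and its top eigenvalue tends to $\lambda^+=\max\operatorname{supp}\mu$.
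\end{assumption}

This is the model of \cite{PLPP} with Gaussian noise. It includes Gaussian matrices, their products, and randomly rotated matrices with a prescribed spectrum. Let $\bS$ be the $n\times d$ matrix of singular values of $\bA/\sqrt n$, and set
\[
\bK=\tfrac1n\bA\bA^T,\qquad \nu=r\mu+(1-r)\delta_0,\qquad \kappa=\int x\,d\nu,\qquad \gamma_0=\frac2\kappa,\qquad q=|1-\gamma\kappa|.
\]
Thus $\nu$ is the limiting spectrum of the Gram matrix $\bK$, and $\gamma<\gamma_0$ exactly when $q<1$. We study the event
\[
\cE_\eps=\Big\{\sup_{0\le t\le T}\big|f(\bx_{\lfloor nt/\beta\rfloor})-\psi_0(t)\big|>\eps\Big\}.
\]
Assumption~\ref{as:2} lets the spectrum converge arbitrarily slowly, so we condition on $\bS$. Section~\ref{sec:explicit} removes this conditioning for Gaussian data.

\subsection{Main contributions}

\paragraph{Visit laws and the rate function.}
Let $N_i=\sum_{k:\,i\in B_k}\delta_{k\beta/n}$ record the times at which sample $i$ is used. The \emph{visit law} of a schedule is $\hpi=\frac1n\sum_i\delta_{N_i}$. It is the law of a finite point process $N$ on $[0,T]$, and we give such laws the weak topology. Call $\pi$ \emph{admissible} if it is a limit of visit laws along some sequence $n\to\infty$ with $\beta=o(n)$. Let $\pi_0$ be the law of the rate-one Poisson process, and put
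\[
\cH(\pi)=\begin{cases}\KL(\pi\,|\,\pi_0)&\text{if }\E_\pi N[0,t]=t\text{ for all }t\le T,\\ \infty&\text{otherwise.}\end{cases}
\]
Every $\pi$ with $\cH(\pi)<\infty$ is admissible (Lemma~\ref{lem:sanov}).

Suppose $\gamma<\gamma_0$. Cut $(0,t]$ into equal intervals $I_1,\dots,I_\ell$, and regard
\[
\mathsf d_j=\kappa^{-1}\big(1-(1-\gamma\kappa)^{N(I_j)}\big),\qquad N\sim\pi,
\]
as commuting random variables. Let $\mathsf k$ have law $\nu$ and be freely independent of them, and set $\phi_\ell=(1-\mathsf k\mathsf d_\ell)\cdots(1-\mathsf k\mathsf d_1)$. For admissible $\pi$ and $v>0$, Proposition~\ref{prop:spectral} shows that the weak limit
\begin{equation}\label{eq:rho}
\rho^v_{\pi,t}=\lim_{\ell\to\infty}\operatorname{Law}\Big(\phi_\ell\big(\tfrac{vR}r\mathsf k+\widetilde R\big)\phi_\ell^*\Big)
\end{equation}
exists and has compact support. Define $\psi_\pi(t)=\frac12\int x\,d\rho^1_{\pi,t}$ and
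\begin{gather}
I_{\pi,t}(y)=\sup_{\theta,v}\Big\{\theta y+\frac r2\Big(1-\frac1v-\log v\Big)+\frac12\int\log(1-\theta x)\,d\rho^v_{\pi,t}(x)\Big\},\label{eq:I}\\
J_t(y)=\inf_{\cH(\pi)<\infty}\big\{\cH(\pi)+I_{\pi,t}(y)\big\},\qquad
\cJ(\eps)=\inf_{0\le t\le T}\ \min_\pm\ J_t\big(\psi_0(t)\pm\eps\big).\label{eq:J}
\end{gather}
The supremum runs over $v>0$ and real $\theta$ such that $\theta x<1$ on the support of $\rho^v_{\pi,t}$. In \eqref{eq:J}, $\cH$ is the cost of an unusual schedule and $I_{\pi,t}$ is the cost of unusual labels.

\paragraph{The exact rate of concentration.}
Our main result replaces convergence in probability by exact exponential asymptotics.

\begin{theorem}[Large deviations of SGD]\label{thm:main}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, with $0<\gamma<\gamma_0$ and $\beta=o(n)$.
\begin{enumerate}
\item[(i)] Suppose that $\widetilde R>0$ or that $\mu$ is not a point mass. There are $\eps_0,c,C>0$, depending only on $(\mu,r,\gamma,R,\widetilde R,T)$, such that for $0<\eps<\eps_0$,
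\[
\frac1n\log\Pr(\cE_\eps\mid\bS)\Prto-\cJ(\eps),\qquad c\eps^2\le\cJ(\eps)\le C\eps^2.
\]
The same limit holds for $\Pr(\cE_\eps\mid\bK)$.
\item[(ii)] For every $t\in(0,T]$ and every $y\in(0,\psi_0(t))$,
\[
\frac1n\log\Pr\big(f(\bx_{\lfloor nt/\beta\rfloor})\le y\mid\bK\big)\Prto-J_t(y).
\]
\end{enumerate}
\end{theorem}

The batch size enters neither rate. By monotonicity, (i) makes $\cE_\eps$ exponentially unlikely for every $\eps>0$. The formula in (i), however, can fail for large $\eps$ (Proposition~\ref{prop:large}).

\paragraph{A transition at the convergence threshold.}
The hypothesis $\gamma<\gamma_0$ is sharp. At and above $\gamma_0$, repeated visits to a single sample can ruin a run at a much lower cost.

\begin{theorem}[Critical and supercritical stepsizes]\label{thm:threshold}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $\beta=1$, and fix any $\eps>0$.
\begin{enumerate}
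\item[(i)] Let $\gamma=\gamma_0$. Suppose that $\nu$ is not a point mass and that $n^{1/3}(\frac1n\tr\bK-\kappa)\to0$ in probability. There are $c,C>0$ such that, with probability tending to one,
\[
c\,n^{1/3}(\log n)^{4/3}\le-\log\Pr(\cE_\eps\mid\bS)\le C\,n^{1/3}(\log n)^{4/3}.
\]
\item[(ii)] Let $\gamma>\gamma_0$. Then
\[
\frac{-\log\Pr(\cE_\eps\mid\bS)}{\log n\,\log\log n}\Prto\frac1{2\log(2\gamma/\gamma_0-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
&$\gamma<\gamma_0$&$\gamma=\gamma_0$&$\gamma>\gamma_0$\\
\midrule
\cite{PLPP}&$\to\infty$&&\\
\cite{PPAP}&$\gg\log n$&$\gg\log n$&$\gg\log n$\\
This paper&$\sim n\cJ(\eps)$&$\asymp n^{1/3}(\log n)^{4/3}$&$\sim\log n\log\log n/(2\log q)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Minus the logarithm of the failure probability}, for batch size one and small fixed $\eps$.}
\end{table}

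\paragraph{Arbitrary orders.}
The argument for Theorem~\ref{thm:main} also gives a deterministic limit with no assumption on how the batches are drawn. Here the noise need not be Gaussian.

\begin{theorem}[Concentration for every schedule]\label{thm:order}
Let $0<\gamma<\gamma_0$ and $\beta=o(n)$. Keep Assumptions~\ref{as:1} and \ref{as:2}, but let $\bn$ have any centered i.i.d.\ entries with $\E\|\bn\|^2=\widetilde R$ and $\E\|\bn\|_\infty^p=O(n^{a-p/2})$ for all $a,p>0$. Let the schedule be any function of $\bK$ and of randomness independent of $(\bA,\bn)$. If $\hpi$ tends in probability to a fixed law $\pi$, then
\[
\sup_{0\le t\le T}\big|f(\bx_{\lfloor nt/\beta\rfloor})-\psi_\pi(t)\big|\Prto0.
\]
For uniform batches $\hpi\to\pi_0$, and $\psi_{\pi_0}=\psi_0$.
\end{theorem}

The case of uniform batches contains \cite[Theorem 1.1]{PLPP}, with $n^{1/5-\delta}$ replaced by $o(n)$.

\paragraph{Related work.}
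\emph{Deterministic limits.} The closest work is \cite{PLPP} and its successor \cite{PPAP}. Theorem~1.4 of \cite{PPAP} treats batch size one, stepsize schedules, and data satisfying resolvent conditions. Conditionally on data and labels, it gives polynomial accuracy outside probability $O(d^{-D})$. Proportional batches are treated in \cite{LCPP,GTMKZ}. Fan and Wang \cite{FW} prove almost sure limits for multi-index models with independent entries and $\beta\asymp n^\alpha$, $\alpha<1$. These papers allow data or losses that we do not, but they do not determine the probability of a deviation. Free probability is used for particular shuffling schemes in \cite{LSR,DABR}.

\emph{Large deviations.} Existing results for SGD concern small stepsizes \cite{AIMM}, long times \cite{ABJKS}, or loss spikes \cite{GH}. Concentration bounds for randomized iterative solvers appear in \cite{ACHLR}. A replica computation in \cite{BCCV} gives the rate for the minimal regression loss, with no dynamics. Large deviations of mean-field disordered dynamics go back to \cite{BG}.

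\emph{Borrowed ideas.} Discretizing time before the dimension grows follows \cite{CCM,FW}. Obtaining uniform asymptotic freeness from concentration is an argument found in \cite{JK}. Our treatment of quadratic forms follows \cite{BGR}, the placement of spare mass in one direction of the sphere follows \cite{GM}, and Lemma~\ref{lem:mix} is a mixture principle in the style of \cite{DZ}. The martingale scheme of Appendix~\ref{app:mart} adapts \cite{PLPP,PPAP}; what we add there is the sharp dependence on the number of visits.

\section{Deviations of SGD: reduction to the visit law}

This section sets up the argument and outlines it. The appendices contain the proofs.

\paragraph{Step 1: Passing to residuals.}
By \cite[Lemma A.1]{PLPP}, we may write $\bA/\sqrt n=\bU\bS\bV^T$ with independent factors and with $\bU,\bV$ Haar distributed. Put $\bF=\bU\bS$, so that $\bF\bF^T=\bK$. The vector $\bxi=\bV^T(\bx_0-\widetilde\bx)$ is uniform on the sphere of radius $\sqrt R$ and independent of $\bF$. The residual $\bw_k=(\bA\bx_k-\bb)/\sqrt n$ satisfies
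\[
f(\bx_k)=\tfrac12\|\bw_k\|^2,\qquad \bw_k=\bPhi_k(\bF\bxi-\bn),\qquad \bPhi_k=(\bI-\gamma\bK\bP_k)\cdots(\bI-\gamma\bK\bP_1).
\]
Given $\bK$ and the schedule, the loss is thus a quadratic form in $(\bxi,\bn)$. Its mean is
\[
\bar f_k=\tfrac1{2n}\tr\bM_k(1),\qquad\text{where}\quad\bM_k(v)=\bPhi_k\big(\tfrac{vRn}d\bK+\widetilde R\bI\big)\bPhi_k^T.
\]

\paragraph{Step 2: Collapsing a window of steps.}
A short window of time uses few rows, and these rows are nearly orthogonal. Each visit to a row multiplies its residual by about $1-\gamma\kappa$. When $q<1$, the errors made at repeated visits form a geometric series. The window can therefore be replaced by one factor $\bI-\bK\bD$ with $\bD$ diagonal, whatever the order and number of the visits.

\paragraph{Step 3: Freeness for all schedules at once.}
Normalized traces of words in $\bK$ and diagonal matrices concentrate at speed $n^2$, and only $e^{O(n)}$ diagonal matrices need to be checked. So the spectrum of $\bM_k(v)$ is asymptotically a continuous function of $\hpi$, simultaneously for all schedules.

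\paragraph{Step 4: Mixing over schedules.}
The Laplace transform of a Gaussian quadratic form is a determinant, which gives \eqref{eq:I}. The parameter $v$ enforces $\|\bxi\|^2=R$. Outlying eigenvalues do not matter when $\theta$ is negative or small, and these two cases give the two parts of Theorem~\ref{thm:main}. Sanov's theorem supplies $\cH$.

\paragraph{Step 5: One unstable row.}
A typical residual has size $n^{-1/2}$. If $q>1$, then $m\approx\log n/(2\log q)$ visits make it macroscopic, at a cost of $m\log m$ in the exponent. If $q=1$, the squared norm of the row must first exceed $\kappa$ by some $\chi$. This costs $n\chi^2$, and the visits then cost about $\log^2n/\chi$. Balancing the two gives $n^{1/3}(\log n)^{4/3}$. Appendix~\ref{app:threshold} shows that no other mechanism is cheaper.

\section{Explicit formulas for two ensembles}\label{sec:explicit}

\paragraph{Isotropic features.}
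Let $\bA$ have i.i.d.\ standard Gaussian entries, so that $\kappa=r$ and $\gamma_0=2/r$. Outside probability $e^{-cn}$ we have $\|\bK\|\le\lambda^++1$ and $|\frac1n\tr\bK-d/n|\le n^{-1/2}$, and the spectral distribution is within a deterministic $o(1)$ of the Marchenko--Pastur law \cite{GZ}. The appendices treat every deterministic sequence of such spectra. Hence Theorem~\ref{thm:main}(i), with a smaller $\eps_0$, and Theorem~\ref{thm:threshold} hold for the unconditional probability. (At $\gamma=2/r$ we need $d/n-r=o(n^{-1/3})$.) For instance, when $\beta=1$ and $\gamma>2/r$,
\[
\Pr(\cE_\eps)=n^{-(1+o(1))\log\log n/(2\log(\gamma r-1))}.
\]

\paragraph{Orthogonal rows.}
Let $\bK=\kappa\bI$, $R=0$, $\widetilde R=1$ and $\gamma<\gamma_0$. Then $\psi_0(t)=\frac12e^{-(1-q^2)t}$, and for $0<y<\psi_0(t)$,
\[
J_t(y)=\sup_{\theta\le0,\ \lambda\in\mathbb R}\bigg\{\theta y+\lambda t-\log\sum_{j\ge0}\frac{e^{-t}t^j}{j!}\,\frac{e^{\lambda j}}{\sqrt{1-\theta q^{2j}}}\bigg\}.
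\]
Indeed, $\rho^v_{\pi,t}$ is the law of $q^{2N[0,t]}$, so $v=1$ is optimal. If $N[0,t]$ has law $p$ with mean $t$, the least value of $\cH$ is $\KL(p\,|\,\mathrm{Poisson}(t))$. It is attained by placing the points independently and uniformly, and continuing with a Poisson process. Appendix~\ref{app:lower} lets us restrict to $\theta\le0$, and the objective increases in $\theta$ for $\theta<-1/(2y)$. Sion's minimax theorem then exchanges $p$ and $\theta$, and the Gibbs variational formula with a mean constraint gives the display.

\paragraph{Conclusion and future work.}
Over a bounded number of passes, the convergence threshold governs how reliable the Volterra prediction is. We have not found the rate of large upward deviations, where outliers of $\bM_k$ matter. The constant at $\gamma=\gamma_0$ also remains open, as does the rate when the labels are held fixed or the noise is not Gaussian.

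\appendix
\begin{center}\Large Supplementary material\end{center}

Appendix~\ref{app:haar} collects estimates on the data. Appendix~\ref{app:order} treats arbitrary schedules and proves Theorem~\ref{thm:order}. Appendix~\ref{app:ldp} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:threshold} proves Theorem~\ref{thm:threshold}.

\paragraph{Conventions.}
By passing to almost surely convergent subsequences, we may assume that $\bS$ is deterministic, that its spectral distribution converges, and that $\|\bK\|\le\lambda^++1$. Then $\kappa_n=\frac1n\tr\bK\to\kappa$. Statements about sequences also apply along subsequences, and inequalities are meant for large $n$. Constants $c,C$ depend on $(\mu,r,\gamma,R,\widetilde R,T)$. In Appendix~\ref{app:threshold} they may also depend on other fixed parameters.

\section{Estimates on the data}\label{app:haar}

Changing the sign of a column of $\bU$ does not change $\bK$, so we may take $\bU$ Haar on $SO(n)$. An $L$-Lipschitz function on $(SO(n),\|\cdot\|_F)$ deviates from its mean by more than $s$ with probability at most $2e^{-cns^2/L^2}$ \cite[Theorem 5.17]{Me}. For unit vectors $\bu,\bu'$ and a function $h$ with $\|h(\bK)\|\le C$, this gives
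\begin{equation}\label{eq:entry}
\Pr\Big(\big|\bu^Th(\bK)\bu'-\langle\bu,\bu'\rangle\tfrac1n\tr h(\bK)\big|>s\Big)\le2e^{-cns^2}.
\end{equation}
A union bound over supports and over a $\frac14$-net of each unit sphere yields
\begin{equation}\label{eq:rip}
\Pr\Big(\max_{|S|\le m}\|\bK_{SS}-\kappa_n\bI\|>s\Big)\le2(9en/m)^me^{-cns^2}.
\end{equation}
Given $\bK$, spherical and Gaussian concentration show that for a fixed matrix $\bPhi$, a unit vector $\bu$ and $0<s\le1$,
\begin{equation}\label{eq:labels}
\Pr\big(|\langle\bu,\bw_0\rangle|>s\big)+\Pr\Big(\big|\|\bPhi\bw_0\|^2-\E\|\bPhi\bw_0\|^2\big|>s\|\bPhi\|^2\Big)\le Ce^{-cns^2}.
\end{equation}

Let $\tau$ be the trace that extends $\frac1n\tr$ on the diagonal matrices and makes $\mathsf k\sim\nu$ free from them.

\begin{lemma}\label{lem:good}
For each $\omega>0$ there are $\delta,c_1>0$ and sets $\cG_n$, with $\Pr(\bK\notin\cG_n)\le e^{-c_1n}$, such that the following hold uniformly over $\bK\in\cG_n$.
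\begin{enumerate}
\item[(G1)] $\|\bK_{SS}-\kappa\bI\|\le\omega$ whenever $|S|\le\delta n$.
\item[(G2)] For each $p$, uniformly over real diagonal $\bD_1,\dots,\bD_p$ of norm at most one,
\[
\tfrac1n\tr(\bK\bD_1\cdots\bK\bD_p)=\tau(\mathsf k\bD_1\cdots\mathsf k\bD_p)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) follows from \eqref{eq:rip} with $s=\omega/2$ and $\delta$ small.

For (G2), recall that a bounded Haar-conjugated matrix with a limiting spectrum is asymptotically free, in expectation, from any bounded deterministic family with a limiting joint distribution \cite[Section 5]{CS}. Every sequence of tuples $(\bD_j)$ has a subsequence with such a limit. So (G2) holds for the expected trace, uniformly in $(\bD_j)$.

The trace minus its expectation is multilinear in $(\bD_j)$. Its modulus is therefore largest at one of the $2^{np}$ tuples of sign matrices. For each tuple it is $C_pn^{-1/2}$-Lipschitz in $\bU$. Hence the maximum exceeds $n^{-1/4}$ with probability at most $2^{np+1}e^{-c_pn^{3/2}}$. Impose this bound for all $p\le p_n$, where $p_n\to\infty$ so slowly that the total failure probability is at most $e^{-n}$.
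\end{proof}

Since $\mathsf k-\kappa$ is centered, (G2) gives, uniformly in $S,S'\subset[n]$,
\begin{equation}\label{eq:frob}
\tr(\bK\bP_S)=\kappa|S|+o(n),\qquad\|\bP_S(\bK-\kappa\bI)\bP_{S'}\|_F^2=\Var(\nu)\frac{|S||S'|}n+o(n).
\end{equation}

\section{Dynamics under an arbitrary schedule}\label{app:order}

\subsection{Collapsing a window}

Let $\bD_1,\dots,\bD_m$ be diagonal matrices supported on $S$, and suppose that $\bG=\bK_{SS}$ is invertible. Write $\iota:\mathbb R^S\to\mathbb R^n$ for the inclusion, and put $\bPi=(\bI-\bG\bD_m)\cdots(\bI-\bG\bD_1)$ on $\mathbb R^S$. Then
\begin{equation}\label{eq:local}
(\bI-\bK\bD_m)\cdots(\bI-\bK\bD_1)=\bI-\bK\iota\,\bG^{-1}(\bI-\bPi)\iota^T.
\end{equation}
Indeed, the left side maps $\bw$ to $\bw-\bK\iota\by$ for some $\by\in\mathbb R^S$, and restricting to $S$ gives $\bPi\iota^T\bw=\iota^T\bw-\bG\by$. The energy $\cQ(\bu)=\bu^T\bG^{-1}\bu$ satisfies
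\begin{equation}\label{eq:energy}
\cQ\big((\bI-\bG\bD)\bu\big)-\cQ(\bu)=-2\bu^T\bD\bu+\bu^T\bD\bG\bD\bu.
\end{equation}

From here to the end of Appendix~\ref{app:ldp}, assume $\gamma<\gamma_0$ and $\beta=o(n)$. Set $\bar\gamma=(1+q)/\kappa\in[\gamma,2/\kappa)$. Choose $\omega\le\kappa/2$ with $\bar\gamma(\kappa+\omega)<2$, and take $\delta$ and $\cG_n$ from Lemma~\ref{lem:good}. Fix any deterministic sequence $\bK\in\cG_n$. Since this sequence is arbitrary, all limits below are uniform over $\cG_n$.

\begin{lemma}\label{lem:window}
(a) Let $0\preceq\bD_j\preceq\bar\gamma\bI$ be diagonal, each of rank at most $\delta n/2$, with ranks summing to at most $nT$. Then $\|\prod_j(\bI-\bK\bD_j)\|\le C$. In particular $\|\bPhi_k\|\le C$ for every schedule.

(b) Consider consecutive steps of any schedule. Suppose that they use a set $S$ of at most $\delta n$ rows, and use row $i$ exactly $n_i$ times. Put $\bW=\bG-\kappa\bI$. The corresponding product $\bPi$ satisfies $\|\bPi\|\le\sqrt3$ and
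\begin{equation}\label{eq:column}
\big\|\bPi\be_i-(1-\gamma\kappa)^{n_i}\be_i\big\|\le C\|\bW\be_i\|,\qquad i\in S.
\end{equation}
With $\bD=\kappa^{-1}\operatorname{diag}\big(1-(1-\gamma\kappa)^{n_i}\big)$, the product over these steps satisfies
\begin{equation}\label{eq:nuclear}
\Big\|\prod_k(\bI-\gamma\bK\bP_k)-(\bI-\bK\bD)\Big\|_1\le C\sqrt{|S|}\,\|\bW\|_F.
\end{equation}
\end{lemma}

\begin{proof}
Let $|S|\le\delta n$ and $0\preceq\bD\preceq\bar\gamma\bI$. By (G1), the right side of \eqref{eq:energy} is at most $-(2-\bar\gamma(\kappa+\omega))\bu^T\bD\bu\le0$. The spectrum of $\bG$ lies in $[\kappa/2,3\kappa/2]$, so every product of such factors on $\mathbb R^S$ has norm at most $\sqrt3$. For (a), split the factors into at most $2T/\delta+1$ consecutive groups, each using at most $\delta n$ rows, and apply \eqref{eq:local} to each group.

For (b), let $\bPi^0=\operatorname{diag}((1-\gamma\kappa)^{n_i})$ be the product with $\kappa\bI$ in place of $\bG$. Telescoping gives
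\[
\bPi-\bPi^0=-\gamma\sum_k\bPi_{>k}\,\bW\bP_k\,\bPi^0_{<k},
\]
where the subscripts indicate which steps are kept. Applied to $\be_i$, only the steps that visit $i$ contribute. The $j$th visit contributes at most $\sqrt3\,\gamma q^{j-1}\|\bW\be_i\|$. Summing over $j$ proves \eqref{eq:column}.

It follows that $\|\bG^{-1}(\bI-\bPi)-\kappa^{-1}(\bI-\bPi^0)\|_F\le C\|\bW\|_F$. This matrix has rank at most $|S|$, so \eqref{eq:local} gives \eqref{eq:nuclear}.
\end{proof}

\subsection{The spectral limit}

\begin{proposition}\label{prop:spectral}
For admissible $\pi$, the limit \eqref{eq:rho} exists, is supported in $[0,C\max(1,v)]$, and is continuous in $(\pi,t)$. For any schedules with $\hpi\to\pi$ and any $t_n\to t$ in $[0,T]$, the spectral distribution of $\bM_{\lfloor nt_n/\beta\rfloor}(v)$ tends to $\rho^v_{\pi,t}$.
\end{proposition}

\begin{proof}
Fix $\ell>4T/\delta$ and cut $(0,t_n]$ into $\ell$ equal windows. Each uses at most $nT/\ell+\beta$ rows. Let $\bD_1,\dots,\bD_\ell$ be the matrices of Lemma~\ref{lem:window}(b). By \eqref{eq:frob}, the right side of \eqref{eq:nuclear} is at most $Cn\ell^{-3/2}+o(n)$ for each window. All partial products are bounded by Lemma~\ref{lem:window}(a), so telescoping gives
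\begin{equation}\label{eq:approx}
\tfrac1n\big\|\bPhi_{\lfloor nt_n/\beta\rfloor}-(\bI-\bK\bD_\ell)\cdots(\bI-\bK\bD_1)\big\|_1\le C\ell^{-1/2}+o(1).
\end{equation}

The mean measure of $\hpi$ tends to Lebesgue measure. By Fatou's lemma, the mean measure of $\pi$ is at most Lebesgue measure, so under $\pi$ there is almost surely no point at any given time. The empirical law of the $\ell$ window counts therefore tends to the law of $(N(I_j))_{j\le\ell}$.

Let $m_{p,\ell}$ be the $p$th moment of the law on the right of \eqref{eq:rho}. By (G2), it is the limit of $\frac1n\tr\bM(v)^p$ when $\bPhi$ is replaced by the product in \eqref{eq:approx}. Hence
\[
\limsup_n\big|\tfrac1n\tr\bM_{\lfloor nt_n/\beta\rfloor}(v)^p-m_{p,\ell}\big|\le C_{p,v}\,\ell^{-1/2}.
\]
So $m_{p,\ell}$ is Cauchy in $\ell$, and the traces tend to its limit. All the laws involved are supported in $[0,C\max(1,v)]$, so convergence of moments gives weak convergence.

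Finally, let $(\pi_j,t_j)\to(\pi,t)$. For each $j$, choose a schedule with $n_j>n_{j-1}$ and $\beta/n_j<1/j$, whose visit law is within $1/j$ of $\pi_j$ and whose spectral distribution at time $t_j$ is within $1/j$ of $\rho^v_{\pi_j,t_j}$. The convergence just proved, applied to this sequence, gives continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Proposition~\ref{prop:spectral} gives $\sup_t|\bar f_{\lfloor nt/\beta\rfloor}-\psi_\pi(t)|\to0$ in probability. Condition on $\bF$, with $\bK\in\cG_n$, and on the schedule. The pair $(\bxi,\bn)$ keeps its law. The difference $f(\bx_k)-\bar f_k$ is the sum of a centered quadratic form in $\bxi$, a bilinear form in $(\bxi,\bn)$, and a centered quadratic form in $\bn$, all with bounded matrices.

By concentration on the sphere, the first two have fourth moment $O(n^{-2})$. For the third we use \cite[Lemma B.26]{BS}: if $\by$ has i.i.d.\ standardized entries, then
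\[
\E|\by^T\bQ\by-\tr\bQ|^4\le C\big((\E y_1^4\,\|\bQ\|_F^2)^2+\E y_1^8\,\tr(\bQ\bQ^T)^2\big).
\]
Our moment assumption thus bounds its fourth moment by $O(n^{-3/2})$. Markov's inequality and a union bound over the $O(n)$ steps prove the limit.

For uniform batches, $\hpi\to\pi_0$ by Lemma~\ref{lem:sanov}. For $\beta=1$ and Gaussian noise, the loss also tends to $\psi_0$ by Proposition~\ref{prop:mart}. Neither of these two results uses the present appendix. Hence $\psi_{\pi_0}=\psi_0$.
\end{proof}

\section{Large deviations below the threshold}\label{app:ldp}

\subsection{Deviations of the schedule}

\begin{lemma}\label{lem:sanov}
For uniform batches of size $\beta=o(n)$, the visit law satisfies the large deviation principle with speed $n$ and rate $\cH$. The level sets of $\cH$ are compact.
\end{lemma}

\begin{proof}
Put two counting measures at distance $1$ if their masses differ. Otherwise use the largest gap between corresponding ordered points, capped at $1$. This is a Polish metric for the weak topology. On laws we use the associated Prokhorov distance. Let $\Delta(\pi)=\sup_t|\E_\pi N[0,t]-t|$.

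\emph{Coupling.} Take $n$ independent rate-one Poisson processes on $[0,\infty)$, and let $\pi'$ be the empirical law of their restrictions to $[0,T]$. By Sanov's theorem, $\pi'$ satisfies the principle with rate $\KL(\cdot\,|\,\pi_0)$. Merge the processes. The successive labels are i.i.d.\ uniform and independent of the arrival times. Form $B_k$ from the $k$th block of $\beta$ labels, deleting repeats and completing the set uniformly at random. These batches are independent and uniform, and they are independent of $\Delta(\pi')$.

Let $m$ be the number of deleted labels. Each label is a repeat with conditional probability at most $\beta/n$. So $\Pr(m\ge\zeta n)\le2^{nT}(\beta/n)^{\zeta n}$, which is superexponentially small for each $\zeta>0$. A label present in both descriptions has its time moved by at most $\Delta(\pi')+\beta/n$. At most $2m+n\Delta(\pi')+\beta$ rows gain or lose a point. Therefore
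\begin{equation}\label{eq:couple}
\operatorname{dist}(\hpi,\pi')\le\Delta(\pi')+(2m+\beta)/n.
\end{equation}

\emph{Uniform integrability.} Let $\varphi(x)=\frac12x\log(1+x)$. The set $\cK_a=\{\pi:\E_\pi\varphi(N[0,T])\le a\}$ is compact. Since $\E_{\pi_0}e^{\varphi(N[0,T])}<\infty$, we have $\Pr(\pi'\notin\cK_a)\le e^{-n(a-C)}$ and $\{\KL(\cdot\,|\,\pi_0)\le a-C\}\subset\cK_a$. If $\pi_j\to\pi$ within $\cK_a$, the mean measures converge weakly. Thus $\Delta(\pi_j)\to0$ if and only if $\Delta(\pi)=0$. In particular, the level sets of $\cH$ are compact.

\emph{Upper bound.} Let $\mathcal C$ be closed. Let $\mathcal C_\zeta$ be the closure of the set of $\pi\in\cK_a$ with $\Delta(\pi)\le\zeta$ and $\operatorname{dist}(\pi,\mathcal C)\le2\zeta$. Since $\Delta(\pi')\to0$ in probability, independence and \eqref{eq:couple} give
\[
\Pr(\hpi\in\mathcal C)\le2\Pr(\hpi\in\mathcal C,\ \Delta(\pi')\le\zeta)\le2\Pr(\pi'\in\mathcal C_\zeta)+4e^{-n(a-C)}.
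\]
As $\zeta\downarrow0$, the compact sets $\mathcal C_\zeta$ decrease to a subset of $\mathcal C\cap\{\Delta=0\}$. Apply Sanov's upper bound, and let $\zeta\downarrow0$ and then $a\to\infty$.

\emph{Lower bound.} Let $\cH(\pi)<\infty$, and take $a>\cH(\pi)+C$. Choose an open ball $O$ about $\pi$, of radius at most $\zeta$, such that $\Delta<\zeta$ on $O\cap\cK_a$. The event $\{\pi'\in O\cap\cK_a,\ m\le\zeta n\}$ has probability at least $e^{-n(\cH(\pi)+o(1))}$. On it, $\operatorname{dist}(\hpi,\pi)\le5\zeta$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $p_n\in[0,1]$ be a function of the schedule, let $\cI\ge0$, and let $\alpha>0$.
\begin{enumerate}
\item[(a)] Suppose that $\limsup\frac1n\log p_n\le-\cI(\pi)$ along every sequence of schedules with $\hpi\to\pi$, whenever $\cH(\pi)\le\alpha$. Then $\limsup\frac1n\log\E p_n\le-\min\{\alpha,\inf(\cH+\cI)\}$.
\item[(b)] Suppose that, for one $\pi$, $\liminf\frac1n\log p_n\ge-\cI(\pi)$ along every sequence with $\hpi\to\pi$. Then $\liminf\frac1n\log\E p_n\ge-\cH(\pi)-\cI(\pi)$.
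\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we may replace $\cI$ by $\min(\cI,\alpha)$. Fix $\zeta>0$. In both parts, the assumed bound holds up to $\zeta$, for all large $n$, uniformly over schedules with $\hpi$ in some open ball about $\pi$. Otherwise shrinking balls would produce a violating subsequence. Part (b) now follows from the lower bound of Lemma~\ref{lem:sanov}.

For (a), shrink each ball so that $\cH\ge\cH(\pi)-\zeta$ on its closure. Cover $\{\cH\le\alpha\}$ by finitely many of these balls. Apply the upper bound of Lemma~\ref{lem:sanov} to their closures and to the complement of their union.
\end{proof}

\subsection{Deviations of the labels}

In this subsection the schedules are deterministic, with $\hpi\to\pi$ and $t_n\to t$. We drop the index $k=\lfloor nt_n/\beta\rfloor$ and write $f$ for $f(\bx_k)$. Let $\bg=(\bg',\bg'')$ be standard Gaussian in $\mathbb R^d\times\mathbb R^n$, and realize $\bxi=\sqrt R\,\bg'/\|\bg'\|$ and $\bn=(\widetilde R/n)^{1/2}\bg''$. Put
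\[
\bY=\big[\,(Rn/d)^{1/2}\bPhi\bF,\ -\widetilde R^{1/2}\bPhi\,\big],\qquad\bQ_1=\bY^T\bY,\qquad\bQ_2=\operatorname{diag}(\bI_d,0),\qquad Z_j=\tfrac1{2n}\bg^T\bQ_j\bg.
\]
The variable $Z_2$ is independent of $f$, and
\begin{equation}\label{eq:shell}
|\sqrt f-\sqrt{Z_1}|\le C\big|1-\sqrt{2nZ_2/d}\big|.
\end{equation}

Let $C_0$ bound $\|\bQ_1\|=\|\bM(1)\|$ for all schedules, and let $\cD=\{(\theta,s):C_0\theta_++s_+<1\}$. On $\cD$, with $v=1/(1-s)$,
\begin{align*}
\Lambda_n(\theta,s):=\tfrac1n\log\E e^{n(\theta Z_1+sZ_2)}&=-\tfrac1{2n}\log\det(\bI-\theta\bQ_1-s\bQ_2)\\
&=\tfrac d{2n}\log v-\tfrac1{2n}\log\det(\bI-\theta\bM(v)).
\end{align*}
By the second line and Proposition~\ref{prop:spectral}, $\Lambda_n$ tends to
\begin{equation}\label{eq:Lambda}
\Lambda(\theta,s)=\tfrac r2\log v-\tfrac12\int\log(1-\theta x)\,d\rho^v_{\pi,t}(x).
\end{equation}
By the first line, each derivative of $\Lambda_n$ is bounded on compact subsets of $\cD$, uniformly in $n$ and in the schedule. So $\Lambda$ is smooth on $\cD$, the derivatives converge, and they are continuous in $(\pi,t)$. In particular $\nabla\Lambda(0,0)=(\psi_\pi(t),r/2)$.

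The expression maximized in \eqref{eq:I} is $\Gamma_y(\theta,s)=\theta y+sr/2-\Lambda(\theta,s)$. Let $I^-_{\pi,t}(y)$ be its supremum over $\theta\le0$ and $s<1$. The \emph{tilt by} $(\theta,s)\in\cD$ is the law with density $e^{n(\theta Z_1+sZ_2-\Lambda_n)}$. Under it, $(Z_1,Z_2)$ has mean $\nabla\Lambda_n$ and covariance $\nabla^2\Lambda_n/n$, so it tends to $\nabla\Lambda(\theta,s)$ in probability.

\begin{lemma}\label{lem:quad}
(a) If $(\theta,s)\in\cD$ and $y_n\to y$, then $\limsup\frac1n\log\Pr(\theta(f-y_n)\ge0)\le-\Gamma_y(\theta,s)$.

(b) If $(\theta_*,s_*)\in\cD$ is a critical point of $\Gamma_y$, then $I_{\pi,t}(y)=\Gamma_y(\theta_*,s_*)$, and for every $\zeta>0$,
\[
\liminf\tfrac1n\log\Pr(|f-y|<\zeta)\ge-I_{\pi,t}(y).
\]

(c) If $y\le\psi_\pi(t)$, then $I_{\pi,t}(y)=I^-_{\pi,t}(y)$.
\end{lemma}

\begin{proof}
The event $|Z_2-d/(2n)|\le n^{-1/4}$ is independent of $f$ and has probability tending to one. On it, by \eqref{eq:shell}, the inequality $\theta(f-y_n)\ge0$ implies $\theta Z_1+sZ_2\ge\theta y+sr/2-o(1)$. Markov's inequality gives (a).

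We next show that $\Lambda$ lies above its tangent plane at any point of $\cD$, on the whole range allowed in \eqref{eq:I}. Within $\cD$ this is convexity. Any other allowed point $(\theta_1,s_1)$ has $\theta_1>0$. Put $v_1=1/(1-s_1)$ and choose $b$ with $\max\operatorname{supp}\rho^{v_1}_{\pi,t}<b<1/\theta_1$. Multiply $\bPhi$ on the left by the spectral projection of $\bM(v_1)$ onto $[0,b]$. This changes $\bPhi$ by rank $o(n)$ and does not increase $\|\bQ_1\|$. The new $\Lambda_n$ is convex and has the same limit on $\cD$, together with its derivatives. It also tends to \eqref{eq:Lambda} at $(\theta_1,s_1)$. Its tangent inequality passes to the limit.

The tangent inequality at $(\theta_*,s_*)$ gives the identity in (b). Under the tilt by this point, $(Z_1,Z_2)\to(y,r/2)$ in probability. Undoing the tilt and using \eqref{eq:shell} gives the lower bound. Finally, the tangent inequality at the origin reads $\Gamma_y(\theta,s)\le\theta(y-\psi_\pi(t))$. Since $\Gamma_y(0,0)=0$, this proves (c).
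\end{proof}

\begin{lemma}\label{lem:nondeg}
Suppose that $\widetilde R>0$ or that $\mu$ is not a point mass. There are $\alpha,e_0>0$ with the following property. If $\cH(\pi)\le\alpha$, $t\le T$, and $e=y-\psi_\pi(t)$ satisfies $|e|<e_0$, then $\Gamma_y$ has a critical point $(\theta_*,s_*)\in\cD$, the number $\theta_*$ has the sign of $e$, and $ce^2\le I_{\pi,t}(y)\le Ce^2$.
\end{lemma}

\begin{proof}
We first show that $\nabla^2\Lambda(0,0)$ is positive definite when $\pi=\pi_0$. It is the limit of the Gram matrix $(\frac1{2n}\tr\bQ_i\bQ_j)_{i,j}$. If it is singular, then $\frac1n\|\bQ_1-a'\bQ_2\|_F^2\to0$ for some $a'$.

Suppose $\widetilde R>0$. The lower right block gives $\frac1n\|\bPhi^T\bPhi\|_F^2\to0$, and so $\psi_0(t)=0$. This contradicts $\psi_0\ge z>0$.

Suppose $\widetilde R=0$. Then $\frac1n\|\bF^T\bPhi^T\bPhi\bF-a\bI_d\|_F^2\to0$, where $a=2\psi_0(t)/R>0$. For $t=0$ this makes $\mu$ a point mass, which is excluded. For $t>0$, fix $0<\delta'<\min(t,\delta)$ and $m\ge1$. Let $S$ be the set of rows used in $(0,\delta']$, and let $S'$ be the set of those used at least $m$ times there. Since $\hpi\to\pi_0$, the ratio $|S'|/n$ has a positive limit. By \eqref{eq:frob},
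\[
\|\bPhi\bK\bP_{S'}\|_F^2=a\tr(\bK\bP_{S'})+o(n)=a\kappa|S'|+o(n).
\]
On the other hand, \eqref{eq:local} shows that for $i\in S$ the steps in $(0,\delta']$ act by
\begin{equation}\label{eq:kill}
\bK\be_i\longmapsto\bK\iota\,\bG^{-1}\bPi\bG\be_i .
\end{equation}
Write $\bG\be_i=\kappa\be_i+\bW\be_i$. Lemma~\ref{lem:window} gives $\|\bPhi\bK\be_i\|\le C(q^m+\|\bW\be_i\|)$ for $i\in S'$. Squaring, summing and using \eqref{eq:frob}, we get $a\kappa\le C(q^{2m}+\delta')$. This is false for large $m$ and small $\delta'$.

The compact sets $\{\cH\le\alpha\}$ shrink to $\{\pi_0\}$ as $\alpha\downarrow0$. By continuity, for small $\alpha$ we have $c\bI\preceq\nabla^2\Lambda\preceq C\bI$ on a fixed ball about the origin, for all $t\le T$ and all $\pi$ with $\cH(\pi)\le\alpha$. On this ball,
\[
\theta e-\tfrac C2(\theta^2+s^2)\le\Gamma_y(\theta,s)\le\theta e-\tfrac c2(\theta^2+s^2).
\]
For small $|e|$, the maximum over the ball is therefore interior and of order $e^2$, and it has $\theta_*e>0$ unless $e=0$. Apply Lemma~\ref{lem:quad}(b).
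\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Take $\alpha,e_0$ from Lemma~\ref{lem:nondeg}. Decrease $\alpha$ so that $\sup_t|\psi_\pi-\psi_0|\le e_0/4$ whenever $\cH(\pi)\le\alpha$. Let $\eps<e_0/4$, and put
\[
\cI(\pi)=\inf_{t\le T}\min_\pm I_{\pi,t}(\psi_0(t)\pm\eps),
\]
so that $\cJ(\eps)=\inf(\cH+\cI)$. Let $p_n$ be the probability of $\cE_\eps$ given $\bK$ and the schedule. We claim that
\begin{equation}\label{eq:claim}
\tfrac1n\log p_n\to-\cI(\pi)\qquad\text{whenever }\hpi\to\pi\text{ and }\cH(\pi)\le\alpha.
\end{equation}

For the lower bound, fix $t$ and a sign. Apply Lemma~\ref{lem:quad}(b) at $y=\psi_0(t)\pm(\eps+\zeta)$ and let $\zeta\downarrow0$. The function $I_{\pi,t}$ is convex and finite near $\psi_0(t)\pm\eps$, so it is continuous there.

For the upper bound we may assume $\cI(\pi)>0$. The function $|\psi_\pi-\psi_0|$ is continuous and vanishes at $t=0$. It never equals $\eps$, because $I_{\pi,t}(\psi_\pi(t))=0$. So it stays below $\eps$. By a union bound,
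\[
p_n\le2(nT+1)\max_{k,\pm}\Pr\big(\pm(f(\bx_k)-\psi_0(k\beta/n))\ge\eps-o(1)\big).
\]
Pass to a subsequence on which the maximizing sign is constant and $k\beta/n\to t$. For $y=\psi_0(t)\pm\eps$, the number $\theta_*$ of Lemma~\ref{lem:nondeg} has that same sign. Lemma~\ref{lem:quad}(a) then bounds the probability by $e^{-n(I_{\pi,t}(y)-o(1))}$. This proves \eqref{eq:claim}.

We have $\cJ(\eps)\le\cI(\pi_0)\le C\eps^2$. Choose $\eps_0\le e_0/4$ with $C\eps_0^2<\min(\alpha,c_1)$. Lemma~\ref{lem:mix} gives $\frac1n\log\Pr(\cE_\eps\mid\bK)\to-\cJ(\eps)$, uniformly over $\bK\in\cG_n$. Since $\Pr(\bK\notin\cG_n)\le e^{-c_1n}$, averaging over $\bK$ gives the same limit for $\Pr(\cE_\eps\mid\bS)$.

It remains to bound $\cJ$ from below. It does not depend on $\beta$, so take $\beta=1$. Changing one draw changes the bounded matrix $\bM_k(1)$ by rank at most four, and so changes $\bar f_k$ by at most $C/n$. Also $\E\bar f_{\lfloor nt\rfloor}\to\psi_0(t)$. For fixed $x>0$, McDiarmid's bounded differences inequality gives
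\[
\Pr\big(|\bar f_{\lfloor nt\rfloor}-\psi_0(t)|>x\big)\le2e^{-cnx^2}.
\]
If $x<|\psi_\pi(t)-\psi_0(t)|$, then Lemma~\ref{lem:mix}(b), applied to the indicator of this event, bounds the same probability below by $e^{-n(\cH(\pi)+o(1))}$. Hence $\cH(\pi)\ge c(\psi_\pi(t)-\psi_0(t))^2$. Adding the lower bound of Lemma~\ref{lem:nondeg} gives $\cH+\cI\ge c\eps^2$ on $\{\cH\le\alpha\}$. Other laws do not affect the infimum, since $\cJ(\eps)<\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

First we check that $J_t(y)=\inf_\pi\{\cH(\pi)+I^-_{\pi,t}(y)\}$. Clearly $0\le I^-\le I$, and the two agree when $\psi_\pi(t)\ge y$ by Lemma~\ref{lem:quad}(c). If $\psi_\pi(t)<y$, some $\pi'$ on the segment from $\pi_0$ to $\pi$ has $\psi_{\pi'}(t)=y$. Then $I_{\pi',t}(y)=0$, and $\cH(\pi')\le\cH(\pi)$ by convexity. This proves the identity. The upper bound now follows from Lemmas~\ref{lem:quad}(a) and \ref{lem:mix}(a), with $\alpha\to\infty$.

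For the lower bound, $\Gamma_y$ need not have a critical point. We create a null direction to absorb the unused norm of $\bxi$. Choose $m_n\to\infty$ with $m_n\beta\log(en/\beta)=o(n)$. The event that the first $m_n$ batches all equal $S=\{1,\dots,\beta\}$ has probability $e^{-o(n)}$ and is independent of the later batches. Overwriting these batches changes the visits of only $o(n)$ rows. We apply Lemma~\ref{lem:mix}(b) to the conditional probability for the overwritten schedule. It thus suffices to show that
\begin{equation}\label{eq:goal}
\liminf\tfrac1n\log\Pr(f\le y)\ge-I^-_{\pi,t}(y)
\end{equation}
for deterministic schedules that begin in this way and have $\hpi\to\pi$.

By (G1), $\|(\bI-\gamma\bK_{SS})^{m_n}\|\to0$, so \eqref{eq:kill} gives $\|\bPhi\bK\be_1\|\to0$. The unit vector $\bu=\bF^T\be_1/\sqrt{K_{11}}$ therefore satisfies $\|\bPhi\bF\bu\|\to0$. In the definition of $\bY$, replace $\bPhi\bF$ by $\bPhi\bF(\bI-\bu\bu^T)$. This leaves $\Lambda$ unchanged and adds $o(1)$ to the right side of \eqref{eq:shell}. Now $Z_1$ does not depend on $g_u=\langle\bg',\bu\rangle$.

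Fix $y'\in(0,y)$ and $s_0\in(0,1)$. On the region $\theta\le0$, $s\le s_0$,
\[
\Gamma_{y'}(\theta,s)\le\theta y'+\tfrac12\log\Big(1+\frac{C_0|\theta|}{1-s_0}\Big)+\tfrac r2\big(s+\log(1-s)\big),
\]
so $\Gamma_{y'}$ has a maximizer $(\theta_*,s_*)$ there. Write $(y_1,y_2)=\nabla\Lambda(\theta_*,s_*)$. The first-order conditions are
\[
y_1\le y',\qquad\theta_*(y'-y_1)=0,\qquad y_2\le r/2,\qquad(s_0-s_*)(r/2-y_2)=0.
\]
Under the tilt by $(\theta_*,s_*)$, the coordinate $g_u$ is $N(0,1/(1-s_*))$ and independent of the others. Consider the event
\[
Z_1=y_1+o(1),\qquad Z_2-\frac{g_u^2}{2n}=y_2+o(1),\qquad\frac{g_u^2}{2n}=\frac r2-y_2+o(1),
\]
with tolerances tending to zero slowly. Its tilted probability is
\[
e^{-n(1-s_*)(r/2-y_2)+o(n)}\ge e^{-n(1-s_0)r/2-o(n)}.
\]
On this event $f\le y$, and the density of the tilt is $e^{n\Gamma_{y'}(\theta_*,s_*)+o(n)}$. So the left side of \eqref{eq:goal} is at least
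\[
-\max_{\theta\le0,\ s\le s_0}\Gamma_{y'}(\theta,s)-(1-s_0)r/2.
\]
The maximum is finite and convex in $y'>0$, hence continuous, and at $y'=y$ it is at most $I^-_{\pi,t}(y)$. Let $y'\uparrow y$ and then $s_0\uparrow1$. \qed

\section{Stepsizes at and above the threshold}\label{app:threshold}

Throughout, $\beta=1$, the row drawn at step $k$ is $i_k$, and $\gamma>0$ is arbitrary.

\subsection{An upper bound based on martingale concentration}\label{app:mart}

Put $\bL=\bI-\gamma\bK/n$ and $\bC_j=\bL^j\bK$. For $0<b<\frac12$, let $\cF_n(b)$ be the set of $\bK$ such that every entry of $\bL^j\bK^p-\frac1n\tr(\bL^j\bK^p)\bI$ has modulus at most $n^{-b}$, for $p=1,2$ and $0\le j\le2nT$. By \eqref{eq:entry},
\begin{equation}\label{eq:Fn}
\Pr(\bK\notin\cF_n(b))\le\exp(-cn^{1-2b}).
\end{equation}
We use Freedman's inequality \cite{Fr}: if a martingale has increments bounded by $B$ and predictable variation at most $V$, then it moves by $x$ or more with probability at most $2\exp(-x^2/(2V+2Bx))$.

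\begin{proposition}\label{prop:mart}
For every $\eps>0$ and $\bar q>\max(1,q)$, uniformly over $\bK\in\cF_n(b)$,
\[
\log\Pr(\cE_\eps\mid\bK)\le-\Big(\frac b{\log\bar q}-o(1)\Big)\log n\log\log n.
\]
\end{proposition}

\begin{proof}
Fix $0<a<b/3$, and let $m=\lfloor(b-3a)\log n/\log\bar q\rfloor$. The probability that some row is drawn more than $m$ times is at most $nT^m/m!=e^{-(1+o(1))m\log m}$. We show that $\cE_\eps$ fails outside this event and a further event of probability $e^{-n^c}$. Letting $a\downarrow0$ then completes the proof.

By \eqref{eq:labels}, we may assume that $\|\bL^k\bw_0\|_\infty\le n^{-b}$ and $\frac12\|\bL^k\bw_0\|^2=z(k/n)+o(1)$, uniformly in $k\le nT$. Let $\sigma$ be the first $k$ with $\|\bw_k\|_\infty>n^{-a}$ or $f(\bx_k)>1+\max_{[0,T]}\psi_0$. All martingales below are stopped at $\sigma$.

\emph{Single residuals.} We have
\[
\bw_k=\bL^k\bw_0-\gamma\sum_{l\le k}\bC_{k-l}(\bP_l-\bI/n)\bw_{l-1}.
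\]
Fix $i$ and $k$. In coordinate $i$ of the sum, the off-diagonal entries of $\bC_{k-l}$ contribute a martingale in $l$. Its increments are $O(n^{-b})$ and its predictable variation is $O(n^{-2b})$. By Freedman's inequality and a union bound, we may assume that all these contributions are at most $n^{a-b}$.

Write $u_k=w_k(i)$, $c_j=(\bC_j)_{ii}$ and $X_k=\sum_{l\le k}u_{l-1}\mathbf 1\{i_l=i\}$. For $k\le\sigma\wedge nT$,
\[
u_k=O(n^{a-b})-\gamma\sum_{l\le k}c_{k-l}(X_l-X_{l-1})+\frac\gamma n\sum_{l\le k}c_{k-l}u_{l-1}.
\]
Here $c_0=K_{ii}$ and $|c_{j+1}-c_j|\le C/n$. Summation by parts gives
\[
|u_k+\gamma K_{ii}X_k|\le Y_k:=Cn^{a-b}+\frac Cn\sum_{l<k}(|X_l|+|u_l|).
\]
Put $V_k=|X_k|+Y_k/(\bar q-1)$. Then $|u_k|\le CV_k$ and $Y_{k+1}-Y_k\le CV_k/n$. If $i_{k+1}\ne i$, then $X_{k+1}=X_k$. If $i_{k+1}=i$, then $|X_{k+1}|=|X_k+u_k|\le\bar q|X_k|+Y_k$, because $|1-\gamma K_{ii}|\le\bar q$. In both cases
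\[
V_{k+1}\le\big(\bar q^{\,\mathbf 1\{i_{k+1}=i\}}+C/n\big)V_k.
\]
It follows that $\|\bw_k\|_\infty\le C\bar q^{\,m}n^{a-b}\le Cn^{-2a}$ for all $k\le\sigma\wedge nT$.

\emph{The loss.} Fix $k$, and set $F_l=\frac12\|\bL^{k-l}\bw_l\|^2$ and $\by_l=\bC_{k-l}(\bP_l-\bI/n)\bw_{l-1}$. Then
\[
F_l-F_{l-1}=-\gamma\langle\bL^{k-l+1}\bw_{l-1},\by_l\rangle+\tfrac{\gamma^2}2\|\by_l\|^2.
\]
The first term is conditionally centered. The diagonal entries of $\bC_j^2$ equal $rh_2(j/n)+o(1)$, uniformly. So for $l\le\sigma$, the conditional mean of the increment is
\[
\frac{\gamma^2r}n\,h_2\Big(\frac{k-l}n\Big)f(\bx_{l-1})+o(1/n).
\]
The increment itself is at most $C|w_{l-1}(i_l)|\big(|y(i_l)|+|w_{l-1}(i_l)|\big)+C/n$, where $\by=\bC_{k-l}\bL^{k-l+1}\bw_{l-1}$ has bounded norm. It is therefore $O(n^{-a})$, with conditional second moment $O(n^{-1-2a})$. By Freedman's inequality, we may assume that the martingale part of $F$ is at most $n^{-a/2}$ for every $k$. Hence, for $k\le\sigma\wedge nT$,
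\[
f(\bx_k)=z(k/n)+\frac{\gamma^2r}n\sum_{l\le k}h_2\Big(\frac{k-l}n\Big)f(\bx_{l-1})+o(1).
\]
The discrete Gronwall inequality gives $f(\bx_k)=\psi_0(k/n)+o(1)$, uniformly in these $k$. Neither stopping condition can then hold at a time $\sigma\le nT$. So $\sigma>nT$, and $\cE_\eps$ fails.
\end{proof}

The lower bounds rest on the following observation.

\begin{lemma}\label{lem:blow}
Fix $a>0$. If $\|\bPhi_k\bK\be_1\|\ge n^{1/2+a}$ for some $k\le nT$, then $\cE_\eps$ has probability at least $1/4$ given $\bK$ and the schedule.
\end{lemma}

\begin{proof}
Let $\bu$ be the unit vector along $\bPhi_k\bK\be_1$. Then $\|\bK\bPhi_k^T\bu\|\ge n^{1/2+a}$, so both $\bF^T\bPhi_k^T\bu$ and $\bPhi_k^T\bu$ have norm at least $cn^{1/2+a}$. The two terms in
\[
\langle\bu,\bw_k\rangle=\langle\bF^T\bPhi_k^T\bu,\bxi\rangle-\langle\bPhi_k^T\bu,\bn\rangle
\]
are independent and symmetric. Since $R+\widetilde R>0$, one of them exceeds $n^{a/2}$ in modulus with probability tending to one. So $f(\bx_k)\ge n^a/2$ with probability at least $\frac12-o(1)$.
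\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}(ii)}

Here $q=2\gamma/\gamma_0-1>1$. The upper bound on the probability follows from \eqref{eq:Fn} and Proposition~\ref{prop:mart}, with $b\uparrow\frac12$ and $\bar q\downarrow q$.

For the lower bound, fix $\bK\in\cF_n(1/4)$, $q'\in(1,q)$, $a>0$, and a small $\delta'\in(0,T)$. Let $m=\lceil(\frac12+2a)\log n/\log q'\rceil$. With probability $e^{-(1+o(1))m\log m}$, row $1$ is drawn exactly $m$ times in the first $\lfloor\delta'n\rfloor$ steps. Condition on these times $k_1<\dots<k_m$, and put $k_0=0$. The other draws in this period are independent and uniform on $\{2,\dots,n\}$.

For $0\le l<j\le m$, start from $\bK\be_1$ and apply those steps strictly between $k_l$ and $k_j$ that do not use row $1$. Let $c_{lj}$ be the first coordinate of the result. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:clj}
\max_{l<j}|c_{lj}-\kappa|\le C\delta',
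\end{equation}
where $C$ does not depend on $\delta'$.

To see this, note that one such step has mean $\bL'=\bL+\frac\gamma{n-1}\bK\be_1\be_1^T+O(n^{-2})$. It multiplies the expected squared norm by at most $1+C/n$. The identity
\[
(\bL')^p-\bL^p=\sum_{s<p}(\bL')^{p-1-s}(\bL'-\bL)\bL^s
\]
shows that $|((\bL')^p\bK)_{1i}|\le Cn^{-1/4}$ for $i\ne1$ and $p\le nT$. Let $\by_s$ be the vector after $s$ steps. After $p\le\delta'n$ steps, its first coordinate has mean $((\bL')^p\bK)_{11}=\kappa+O(\delta')$. By orthogonality of martingale increments, its variance is at most
\[
\frac{\gamma^2}{n-1}\sum_{s\le p}\sum_{i\ne1}\big((\bL')^{p-s}\bK\big)_{1i}^2\,\E y_{s-1}(i)^2\le Cn^{-1/2}.
\]
Chebyshev's inequality and a union bound over $O(\log^2n)$ pairs prove \eqref{eq:clj}.

Set $u_0=-1/\gamma$, and $u_j=\be_1^T\bPhi_{k_j-1}\bK\be_1$ for $j\ge1$. The $l$th visit to row $1$ adds $-\gamma u_l\bK\be_1$ to the vector, so $u_j=-\gamma\sum_{l<j}c_{lj}u_l$. On \eqref{eq:clj}, the sums $X_j=u_0+\dots+u_j$ satisfy
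\[
|X_j-(1-\gamma\kappa)X_{j-1}|\le C\delta'\sum_{l<j}|u_l|\le2C\delta'\sum_{l<j}|X_l|.
\]
Choose $\delta'$ with $q-2C\delta'q'/(q'-1)\ge q'$. Induction gives $|X_j|\ge q'|X_{j-1}|$ for every $j\le m$. Hence $|u_m|\ge(1-1/q')(q')^m/\gamma\ge n^{1/2+a}$. By Lemma~\ref{lem:blow}, $\Pr(\cE_\eps\mid\bK)\ge e^{-(1+o(1))m\log m}$. Average over $\bK$, and let $q'\uparrow q$ and $a\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}(i)}

Now $\gamma\kappa=2$. Put $\chi=(\log^2n/n)^{1/3}$ and
\[
\mathfrak s=n\chi^2=\chi^{-1}\log^2n=n^{1/3}(\log n)^{4/3}.
\]
We may assume that $|\kappa_n-\kappa|\le\chi$.

\paragraph{Lower bound.}
Let $a_j$ be the eigenvalues of $\bK-\kappa_n\bI$. Then $\sum a_j=0$ and $\frac1n\sum a_j^2\to\Var(\nu)>0$. The variable $K_{11}-\kappa_n$ has the law of $\sum a_jg_j^2/\sum g_j^2$, with the $g_j$ independent standard Gaussians. Let $\Pr'$ be the law under which $g_j$ has variance $1+3\chi a_j/\Var(\nu)$. Under $\Pr'$ the ratio is $(3+o(1))\chi$ in probability, and $\KL(\Pr'|\Pr)\le Cn\chi^2$. For any event $E$ we have $\log\Pr(E)\ge-(\KL(\Pr'|\Pr)+\log2)/\Pr'(E)$. Hence $\Pr(K_{11}\ge\kappa+\chi)\ge e^{-C\mathfrak s}$.

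Independently, the first $m=\lceil2\log n/(\gamma\chi)\rceil$ draws all equal $1$ with probability $n^{-m}\ge e^{-C\mathfrak s}$. On both events, $\bPhi_m\bK\be_1=(1-\gamma K_{11})^m\bK\be_1$ has norm at least $\kappa n$. Lemma~\ref{lem:blow} gives $\Pr(\cE_\eps\mid\bS)\ge e^{-C\mathfrak s}$.

\paragraph{Upper bound: good matrices and schedules.}
By \eqref{eq:entry}, \eqref{eq:rip} and \eqref{eq:Fn}, there is $\delta>0$ such that, outside probability $e^{-c\mathfrak s}$, we have $\bK\in\cF_n(1/4)$ and
\[
\max_iK_{ii}\le\kappa+2\chi,\qquad\max_{|S|\le\delta n}\|\bK_{SS}-\kappa\bI\|\le\frac\kappa2,\qquad\max_{|S|\le n^{2/3}}\|\bK_{SS}-\kappa\bI\|\le n^{-1/10}.
\]
Fix such a $\bK$. Cut an infinite sequence of draws into \emph{runs}. A run ends as soon as it has length $\lfloor n^{2/3}\rfloor$ or contains some row four times. The runs are i.i.d., and each ends early with probability at most $n\binom{\lfloor n^{2/3}\rfloor}4n^{-4}\le n^{-1/3}$.

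For a small constant $a>0$, now let $m=\lfloor a\log n/\chi\rfloor$, so that $m\gg n^{1/3}$. Call the schedule \emph{good} if it is covered by $m$ runs. If it is not, at least half of the first $m$ runs end early. This has probability at most $2^mn^{-m/6}\le e^{-ca\mathfrak s}$.

\paragraph{Upper bound: the norm of $\bPhi_k$.}
Consider consecutive steps inside one run, using rows $j_1,\dots,j_p$, applied to a vector $\bw$. Let $u_l$ be coordinate $j_l$ just before the $l$th of these steps. Then
\[
(\bI+\gamma\bT)(u_l)_{l\le p}=(w(j_l))_{l\le p},
\]
where $\bT$ is the strictly lower triangular part of $(K_{j_lj_{l'}})_{l,l'}$. Write $\bT=\kappa\bT_0+\bT_1$, according to $\bK=\kappa\bI+(\bK-\kappa\bI)$.

After a permutation, $\bT_0$ is a direct sum of strictly triangular zero--one blocks of size at most four. So $\|(\bI+2\bT_0)^{-1}\|\le C$. The strictly lower part of a $p\times p$ matrix is a sum of $\lceil\log_2p\rceil$ dyadic layers, each with norm at most that of the matrix. So $\|\bT_1\|\le Cn^{-1/10}\log n=o(1)$. Therefore
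\begin{equation}\label{eq:run}
\sum_lu_l^2\le C\sum_{i\in\{j_1,\dots,j_p\}}w(i)^2.
\end{equation}

Next take a block of at most $\delta n$ consecutive steps of a good schedule, using the rows $S$. By \eqref{eq:energy}, a step at row $i$ increases $\cQ(\bu)$ by $\gamma(\gamma K_{ii}-2)u(i)^2\le2\gamma^2\chi\,u(i)^2$. By \eqref{eq:run}, the part of a run that lies in the block multiplies $\cQ$ by at most $1+C\chi$. Thus $\|\bPi\|^2\le3(1+C\chi)^m\le3n^{Ca}$. Applying \eqref{eq:local} to boundedly many blocks gives $\|\bPhi_k\|\le Cn^{Ca}$ for all $k\le nT$, with $C$ independent of $a$. Fix $a$ so that $\|\bPhi_k\|\le n^{1/20}$.

\paragraph{Upper bound: concentration.}
For a good schedule, \eqref{eq:labels} gives $|f(\bx_k)-\bar f_k|\le\eps/8$ outside probability $e^{-cn^{4/5}}$. If two good schedules differ in $j$ draws, their matrices $\bM_k(1)$ differ by rank at most $4j$, and both have norm at most $Cn^{1/10}$. So $\bar f_k$ is $Cn^{-9/10}$-Lipschitz on good schedules, for the Hamming distance. Extend it to all schedules with the same Lipschitz constant, and let $\mu_k$ be the mean of the extension. By McDiarmid's inequality, the extension is within $\eps/8$ of $\mu_k$ outside probability $e^{-cn^{4/5}}$. Hence
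\[
\Pr\Big(\max_{k\le nT}|f(\bx_k)-\mu_k|>\eps/4\ \Big|\ \bK\Big)\le e^{-c\mathfrak s}.
\]
By Proposition~\ref{prop:mart}, $\Pr(\cE_{\eps/4}\mid\bK)\to0$ uniformly. Some outcome therefore avoids both events, which shows that $\sup_t|\mu_{\lfloor nt\rfloor}-\psi_0(t)|\le\eps/2$. So $\Pr(\cE_\eps\mid\bK)\le e^{-c\mathfrak s}$, and averaging over $\bK$ finishes the proof. \qed

\subsection{Why Theorem~\ref{thm:main}(i) needs a small deviation}

\begin{proposition}\label{prop:large}
Let $\beta=1$ and $2/\lambda^+<\gamma<\gamma_0$. Then $\cJ(\eps)\to\infty$ as $\eps\to\infty$, while $\liminf\frac1n\log\Pr(\cE_\eps\mid\bS)\ge-C$ for a constant $C$ independent of $\eps$.
\end{proposition}

\begin{proof}
Taking $v=1$ and $\theta=\pm1/(2C_0)$ in \eqref{eq:I} gives $I_{\pi,t}(y)\ge|y|/(2C_0)-C$. This proves the first claim.

With probability at least $e^{-Cn}$, the top eigenvector of $\bK$ is so close to $\be_1$ that $\gamma K_{11}\ge2+c$. Independently, the first $m=\lceil C\log n\rceil$ draws all equal $1$ with probability $e^{-o(n)}$. On both events $\|\bPhi_m\bK\be_1\|\ge n$, and Lemma~\ref{lem:blow} applies for every fixed $\eps$.
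\end{proof}

\end{document}
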